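# Asymptotically Exact Bounds on the VC Dimension of Piecewise Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressiveness of a piecewise linear neural network (PLNN) is commonly bounded by counting regions layer by layer. In parameter space, this count bounds the Vapnik–Chervonenkis (VC) dimension. We prove that the resulting bound is asymptotically exact for wide fully connected networks with input dimension $n_0$ and hidden widths $n_1,\dots,n_L$. The VC dimension is asymptotic to (i) $n_0n_1\log_2 n_1$ for one hidden layer; (ii) $\sum_{1\le l\le k\le L}n_{l-1}n_l\log_2 n_k$ for $L$ hidden layers with any continuous, non-affine, piecewise linear activation, including the rectifier; and (iii) $\sum_{l}n_{l-1}n_l\log_2 n_l$ for threshold networks. The formulas hold at every fixed depth, and whenever the depth is subpolynomial in the smallest width. In particular, a rectifier network with all widths equal to $n$ has VC dimension $(1+o(1))\binom{L+1}{2}n^2\log_2 n$.

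**Index Terms.** VC dimension, activation pattern, piecewise linear activation, threshold network, capacity.

## I. Introduction

How much can a given neural architecture express? At unlimited width, two hidden rectifier layers already represent every continuous piecewise linear (PWL) function [1]. The role of depth is therefore quantitative. One would like a formula that takes the widths of the layers and returns the capacity of the network.

One approach counts linear regions. Montúfar et al. [2] showed that their number can grow exponentially with depth. Serra et al. [3] and Hinz [4] refined the layer-by-layer upper bounds. Hu and Zhang [5] extended them to general PWL activations, in order to measure the effects of depth and of the activation on expressiveness. Many regions do not by themselves mean many independent choices, since all regions share the same weights. Independent choices are measured by the VC dimension, which also governs distribution-free sample complexity [6]. Its best known upper bounds come from the same layer-by-layer count, applied to the parameters in place of the inputs.

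For threshold networks with $W$ weights, Baum and Haussler [7] proved the upper bound $O(W\log W)$. Maass [8] showed that this order is attained. Sakurai [9] attained it with one hidden layer, with upper and lower bounds that differ by a factor of two. Koiran and Sontag [10] found that linear operations allow much larger capacity, and Bartlett, Maiorov and Meir [11] made the dependence on depth explicit. Finally, Bartlett, Harvey, Liaw and Mehrabian [12] proved the upper bound $O(WL\log W)$ for PLNNs of depth $L$. They also built rectifier networks with VC dimension $\Omega(WL\log(W/L))$ once $L$ exceeds a constant. That lower bound uses a specially designed architecture and loses a large constant factor. To our knowledge, the leading term was not known for rectifier networks of any depth.

This paper determines the leading term for wide fully connected architectures. The contributions are as follows.

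- We show that a single layer of width $n$ can store, in almost every weight, one arbitrary real number together with almost $\log_2 n$ further bits. This determines the VC dimension of shallow PLNNs to first order.
- We make every layer of a deep network act as such a memory, while a vanishing fraction of its neurons decodes the real numbers stored earlier. A weight entering layer $l$ is then worth $\log_2(n_ln_{l+1}\cdots n_L)$ bits to first order, which matches the region count.
- We prove the corresponding formula for threshold networks. At equal widths, a continuous activation multiplies the capacity by a factor asymptotic to $(L+1)/2$.

The upper bounds are those of [7], [11], [12], with their constants tracked. The new results are the matching lower bounds. They build on three known ideas: grouping equal segments of a truth table, due to Nechiporuk [13] and Lupanov [14] and used in [8]; isolating points by thin slabs, due to Baum [15]; and extracting digits from a real weight [10]–[12].

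## II. Preliminaries

We consider fully connected networks $\mathcal N$ with $n_0$ real inputs, hidden widths $n_1,\dots,n_L$ and one output:

$$\mathcal F(\mathbf x,\theta)=f_{L+1}\circ h\circ f_L\circ\cdots\circ h\circ f_1(\mathbf x).$$

The maps $f_l$ are affine, and $\theta$ collects their unrestricted real coefficients. The activation $h$ acts coordinatewise. It has breakpoints $e_1<\dots<e_p$ and is affine on each of $(-\infty,e_1],(e_1,e_2],\dots,(e_p,\infty)$. We call $\mathcal N$ a *continuous PLNN* if $h$ is continuous and not affine, and a *threshold network* if $h(z)=\mathbf 1[z>0]$. The *activation pattern* records which interval contains each pre-activation.

A finite set of inputs is *shattered* if every binary labeling of it equals $\mathbf 1[\mathcal F(\cdot,\theta)>0]$ for some $\theta$. The largest size of a shattered set is $\mathrm{VC}(\mathcal N)$.

Write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\log=\log_2$. Put

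$$\Lambda=\max\{2,\lceil\log\max_{0\le l\le L}n_l\rceil\}.$$

The letter $C$ and the constants in $O(\cdot)$ are absolute.

On a finite set of inputs, all continuous activations offer the same tools. Suppose that the slope of $h$ changes from $a$ to $b\ne a$ at a point $e_*$. For bounded $z$ and small $\varepsilon>0$,

$$\frac{h(e_*+\varepsilon z)-h(e_*)}{\varepsilon(b-a)}=z_++\alpha z=:\rho(z),\qquad \alpha=\frac a{b-a}.$$

The rescalings can be absorbed into the adjacent affine maps, so one neuron computes $\rho$. Using a piece of nonzero slope, one neuron computes the identity. A rectifier therefore costs at most two neurons. A sum of $M$ rectifiers costs at most $M+1$, since

$$\sum_{\nu=1}^M(z_\nu)_+=\sum_{\nu=1}^M\rho(z_\nu)-\alpha\sum_{\nu=1}^M z_\nu. \tag{1}$$

## III. Shallow PLNNs

A hyperplane in dimension about $d$ can pass through about $d$ prescribed points. We let each neuron spend its weights on such incidences, and attach to it a short word of labels that it supplies at each of those points. The neuron is also active at many other points, where it causes interference. We arrange for the total interference to be linear in a short auxiliary input, so that very few additional neurons can cancel it.

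Fix positive integers $g,s$ and let $r=1+s+\lceil\log g\rceil$. For $\beta\in[g]$ and $0\le j\le s$, the *code word* $\mathbf z(\beta,j)\in\{0,1\}^r$ has three parts:

- the constant $z_1=1$;
- the $j$-th unit vector of length $s$, or the zero vector if $j=0$;
- the binary expansion of $\beta-1$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_T$ be vectors such that any at most $d+1$ of them are linearly independent, where $d$ divides $T$. For $t\in[T]$ and $\beta\in[g]$, let $v(t,\beta)\in[0,1]$ and $A(t,\beta)\subseteq[s]$ be arbitrary. There are linear forms $P_\nu,\tilde P_\nu$ in $(\phi,\mathbf z)$ and signs $\sigma_\nu$ such that*

$$Y=\sum_{\nu=1}^{M}(P_\nu)_++\sum_{\nu=1}^{4rT/d}\sigma_\nu(\tilde P_\nu)_+,\qquad M\le \frac{gT}{d}+g2^s,$$

*satisfies*

$$Y(\phi_t,\mathbf z(\beta,j))=\begin{cases}v(t,\beta),&j=0,\\ v(t,\beta)+1,&j\in A(t,\beta),\\ -1,&j\in[s]\setminus A(t,\beta).\end{cases}$$

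*Proof.* See Appendix A.

We call $t$ an *address* and $\beta$ a *block*. When $g\gg r$ and $T/d\gg2^s$, the lemma uses about $gT/d$ neurons for $gT$ pairs $(t,\beta)$. If the vectors have dimension about $d$, this is one weight per pair.

**Theorem 1.** *Let $\mathcal N$ be a continuous PLNN or a threshold network with one hidden layer and $n_0,n_1\ge\Lambda^6$. Then*

$$|\mathrm{VC}(\mathcal N)-n_0n_1\log n_1|\le C\,n_0n_1\log(p\Lambda).$$

*Proof.* See Appendix B.

*Remark.* For threshold networks, this removes the factor of two in [9]. The real numbers $v(t,\beta)$ are not used here, because there is no later layer to read them.

## IV. Deep PLNNs

### A. Problem Definitions

Let $W_l=n_{l-1}n_l$ be the number of weights entering hidden layer $l$. Define

$$W=\sum_{l=1}^LW_l,\qquad Q=\sum_{1\le l\le k\le L}W_l,\qquad \Phi=\sum_{1\le l\le k\le L}W_l\log n_k.$$

The quantity $\Phi$ can be read in terms of linear regions. Fix an input and vary one weight entering layer $l$. The output has at most $(p+1)\prod_{k>l}(pn_k+1)$ linear pieces, which accounts for the terms with $k>l$. The term $k=l$ comes from the choice of which neuron serves which input. The question is whether all weights can realize these amounts simultaneously.

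### B. Upper Bound for Deep PLNNs

The following estimate is obtained by the method of [7], [11], [12].

**Theorem 2.** *If $n_0,\dots,n_L\ge\Lambda$, then for every PWL activation*

$$\mathrm{VC}(\mathcal N)\le\Phi+CQ\log(pL\Lambda).$$

*For threshold networks,*

$$\mathrm{VC}(\mathcal N)\le\sum_{l=1}^LW_l\log n_l+CW\log(L\Lambda).$$

*Proof.* See Appendix C.

### C. Lower Bound for Continuous Activations

To apply Lemma 1 in layer $l$, the previous layer must output address vectors in almost general position. However, nearly all of its incoming weights are occupied by its own memory. The next lemma shows that a few extra inputs suffice to produce these vectors.

**Lemma 2.** *Let $0<\delta<1$, $1\le d\le(1-\delta)D$ and $w=\lceil\delta^{-1}\ln(3TD)\rceil$. There are univariate polynomials $q_1,\dots,q_T$ of degree at most $2w$ such that the vectors*

$$\phi_t=(q_t(1)_+,\dots,q_t(D)_+)$$

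*have coordinate sum one, and any at most $d+1$ of them are linearly independent.*

*Proof.* See Appendix D.

Each layer now has three tasks. Depending on the input, it produces an address for the next layer, retrieves its own stored data, or decodes one digit of a number retrieved earlier. The first two tasks use the same neurons. The third uses $o(n_k)$ neurons of layer $k$ and still extracts $(1-o(1))\log n_k$ bits.

**Theorem 3.** *Every continuous PLNN with $n_0,\dots,n_L\ge\Lambda^6$, of any depth, satisfies*

$$\mathrm{VC}(\mathcal N)\ge\Phi-CQ\log\Lambda.$$

*Consequently, for a fixed activation and any sequence of architectures with $\log(L\Lambda)=o(\log\min_{0\le l\le L}n_l)$,*

$$\mathrm{VC}(\mathcal N)=(1+o(1))\sum_{l=1}^L n_{l-1}n_l\,\log(n_ln_{l+1}\cdots n_L). \tag{2}$$

*Proof.* See Appendix E.

*Remark.* The widths need not be comparable, and the input dimension may be far smaller than the hidden widths. The leading term depends on the order of the layers, since earlier weights hold more bits. It does not depend on the activation. The rectifier, leaky rectifier, absolute value and hard hyperbolic tangent all give the same formula.

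### D. Bounds for Threshold Networks

A threshold layer cannot transmit a real number, so only the terms $k=l$ remain. Its outputs are also binary, which rules out Lemma 2. We replace that lemma by a hash function chosen after the labeling is known.

**Theorem 4.** *Every threshold network with $n_0,\dots,n_L\ge\Lambda^{23}$ satisfies*

$$\mathrm{VC}(\mathcal N)\ge\sum_{l=1}^LW_l\log n_l-CW\log\Lambda.$$

*Under the growth condition of Theorem 3, its VC dimension is $(1+o(1))\sum_lW_l\log n_l$.*

*Proof.* See Appendix F.

*Remark.* Let $n_0=\dots=n_L=n\to\infty$ and $L=n^{o(1)}$. Then

$$\mathrm{VC}_{\rm rectifier}\sim\frac{L(L+1)}2\,n^2\log n,\qquad \mathrm{VC}_{\rm threshold}\sim L\,n^2\log n.$$

## V. Discussion and Conclusions

We determined the VC dimension of wide fully connected PLNNs to first order. Counting activation patterns in parameter space, one layer at a time, loses only a lower-order term. Formula (2) assigns to each weight a definite number of bits, determined by its own layer and the layers after it.

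Three questions remain.

First, the lower bounds hold at every depth, but the upper bounds contain an error term in $\log L$. We do not determine the leading constant when the depth is a positive power of the width. Nor do we close the gap between $\log W$ and $\log(W/L)$ in [12] for extremely deep, narrow networks.

Second, the constructions need polylogarithmic input dimension. The constant for a bounded number of inputs may be different.

Third, they use large weights of high precision. The corresponding formulas under norm or precision constraints are not addressed here.

## Appendix A. Proof of Lemma 1

Call $G\subseteq[T]$ a *group* if $|G|\le d$. By independence, any values on $\{\phi_t:t\in G\}$ can be interpolated by a linear form. No other $\phi_t$ lies in the span of these vectors. Hence there is also a linear form $\lambda_G$ with

$$\lambda_G(\phi_t)=0\iff t\in G.$$

*Storing the data.* Call a pair $(\beta,A)$, with $\beta\in[g]$ and $A\subseteq[s]$, a *type*. Define

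$$a_{\beta,A}(\mathbf z)=2\sum_{j\in A}z_{1+j}-\sum_{j\in[s]\setminus A}z_{1+j}-3\Delta_\beta(\mathbf z), \tag{3}$$

where $\Delta_\beta$ is the Hamming distance between the last part of $\mathbf z$ and the binary expansion of $\beta-1$. Since $z_1=1$, this is a linear form on code words. It equals $0$ at $\mathbf z(\beta,0)$ and $2$ at $\mathbf z(\beta,j)$ for $j\in A$. At every other code word it is at most $-1$.

For each type, split $\{t:A(t,\beta)=A\}$ into as few groups as possible. The sizes of these sets sum to $gT$, so there are at most $gT/d+g2^s$ groups in all. For a group $G$ of type $(\beta,A)$, choose a linear form $\mu$ with $\mu(\phi_t)=v(t,\beta)$ on $G$, and put

$$P=K\lambda_G(\phi)+\mu(\phi)+a_{\beta,A}(\mathbf z). \tag{4}$$

Take $K$ so large that, for each $t\notin G$, the sign of $P(\phi_t,\mathbf z)$ is the same at all code words. For such $t$, the function $P_+$ is linear in $\mathbf z$ on code words.

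For $t\in G$, we have $P_+=(v(t,\beta)+a_{\beta,A}(\mathbf z))_+$, which vanishes outside block $\beta$. Each pair $(t,\beta)$ belongs to exactly one group. Thus, for suitable real numbers $\gamma_c(t)$ and $\mathbf z=\mathbf z(\beta,j)$,

$$\sum_\nu P_\nu(\phi_t,\mathbf z)_+=\Big[\big(v(t,\beta)+a_{\beta,A(t,\beta)}(\mathbf z)\big)_+-\sum_{i=1}^sz_{1+i}\Big]+\sum_{c=1}^r\gamma_c(t)z_c.$$

The bracket has exactly the values required of $Y$.

*Cancelling the interference.* Partition $[T]$ into $T/d$ groups. Fix one of them, $G$, and a coordinate $c$. Let $\mu^+$ and $\mu^-$ interpolate $\gamma_c(t)_+$ and $(-\gamma_c(t))_+$ on $G$. Put $B=K\lambda_G(\phi)-K'(z_1-z_c)$ and consider

$$(B+\mu^+)_++(B-\mu^+)_+-(B+\mu^-)_+-(B-\mu^-)_+. \tag{5}$$

Choose first $K$ and then $K'$ sufficiently large.

- If $z_c=0$, all four terms vanish.
- If $z_c=1$ and $t\notin G$, the four arguments have the same sign, and the terms cancel.
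- If $z_c=1$ and $t\in G$, then $B=0$, and (5) equals $\gamma_c(t)$.

Subtracting (5) for all $G$ and $c$ removes the interference with $4rT/d$ rectifiers. ∎

## Appendix B. Proof of Theorem 1

The upper bound is the case $L=1$ of Theorem 2.

In all lower bounds we may assume that $\Lambda$ exceeds a suitable absolute constant. Otherwise the asserted bound is negative for large $C$, because $\log n_k\le\Lambda$.

We fix parameters that will also be used in Appendix E:

$$g=\Lambda^3,\qquad s_l=\lfloor\log(n_l/\Lambda^5)\rfloor,\qquad D_l=\lfloor(1-1/\Lambda)n_l\rfloor,$$

$$d_l=\lfloor(1-1/\Lambda)D_{l-1}\rfloor,\qquad T_l=d_l\big(\lfloor D_l/g\rfloor-2^{s_l}\big). \tag{6}$$

Then $1\le s_l\le\Lambda$, and the code length $r_l$ is $O(\Lambda)$. Moreover,

$$\frac{gT_l}{d_l}+g2^{s_l}\le D_l,\qquad \frac{T_l}{d_l}\le\frac{n_l}{\Lambda^3},\qquad gT_l=(1-O(1/\Lambda))W_l. \tag{7}$$

It follows that, for all $l,k\in[L]$,

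$$gT_ls_k\ge W_l\big(\log n_k-O(\log\Lambda)\big). \tag{8}$$

Now let $L=1$, and omit the subscript of $T,d,s,r$. Take $\phi_t=(1,t,\dots,t^{D_0-1})$. Any $d+1\le D_0$ of these vectors are independent. We shatter the $gTs$ points

$$(\phi_t,\mathbf z(\beta,j)),\qquad t\in[T],\ \beta\in[g],\ j\in[s],$$

padded with zeros. Given a labeling, let $A(t,\beta)$ be the set of positively labeled $j$, and let $v=0$.

For a continuous PLNN, Lemma 1 and (1) realize the labeling with at most $D_1+1+8rT/d$ neurons.

For a threshold network, use the neurons $\mathbf 1[P>0]$ with $P$ as in (4). Their sum is $\mathbf 1[j\in A(t,\beta)]+\gamma(t)$, where $\gamma(t)\in\{0,\dots,n_1\}$. Write $\gamma(t)$ with $\Lambda+1$ binary digits. The addresses at which a given digit is one split into at most $T/d$ groups. For large $K$, the indicator of a group $G$ is

$$\mathbf 1[K\lambda_G+1>0]-\mathbf 1[K\lambda_G-1>0].$$

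So $2(\Lambda+1)T/d$ further neurons cancel $\gamma$. The resulting linear combination of neurons equals the label, and we subtract $1/2$ at the output.

In both cases the number of neurons is at most $D_1+O(n_1/\Lambda^2)\le(1-\frac1{2\Lambda})n_1$. Inequality (8) completes the proof. ∎

## Appendix C. Proof of Theorem 2

We use the following form of Warren's bound [6, Theorem 8.3]. If $f_1,\dots,f_M$ are real polynomials of degree at most $k\ge1$ in $V\le M$ variables, then $(\mathbf 1[f_i>0])_{i\le M}$ takes at most $2(2ekM/V)^V$ values. Adding $V$ zero polynomials gives the bound $2(2ek(1+M/V))^V$ for every $M$.

Suppose that $m$ inputs are shattered. Put $n_{L+1}=1$ and

$$V_k=\sum_{l\le k}(n_{l-1}+1)n_l,\qquad S=\sum_{k=1}^{L+1}V_k.$$

Fix the activation patterns of layers $1,\dots,k-1$ on all $m$ inputs. The pre-activations of layer $k$ are then fixed polynomials of degree at most $k$ in $V_k$ parameters. Comparing them with the breakpoints produces at most

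$$2\big(2ek(1+pmn_k/V_k)\big)^{V_k}\le\big(4ep(L+1)\,n_k\,(1+m/V_k)\big)^{V_k}$$

patterns. For $k=L+1$, the same expression bounds the number of output labelings. Multiply these bounds and take logarithms. By concavity,

$$m\le\sum_{k=1}^LV_k\log n_k+S\log\big(4ep(L+1)\big)+S\log\Big(1+\frac{(L+1)m}{S}\Big). \tag{9}$$

With $x=m/S$, this gives $x\le\Lambda+\log(4ep(L+1)^2)+\log(1+x)$. Since $\log(1+x)\le1+x/2$, we obtain $x=O(\Lambda+\log(pL))$. Substituting into (9),

$$m\le\sum_{k=1}^LV_k\log n_k+O\big(S\log(pL\Lambda)\big).$$

We have $S\le6Q$. The biases contribute $\sum_{l\le k\le L}n_l\log n_k\le Q$ to the first sum, because $n_{l-1}\ge\Lambda$. This proves the first assertion.

In a threshold network, fixing the earlier patterns fixes the inputs to layer $k$. The same argument then applies with $V_k=(n_{k-1}+1)n_k$ and $S\le6W$, which proves the second assertion. ∎

## Appendix D. Proof of Lemma 2

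For each $t$, draw $w$ independent uniform elements of $[D]$, and let $S_t$ be the set drawn. The probability that some $j\le d+1$ of these sets lie inside a set of size $j-1$ is at most

$$\sum_{j=1}^{d+1}T^jD^j\Big(\frac{j-1}{D}\Big)^{wj}\le\sum_{j\ge1}\big(TDe^{-\delta w}\big)^j\le\frac12.$$

Fix sets for which this does not happen. By Hall's theorem, any at most $d+1$ of them have distinct representatives.

Let $\phi_t$ have support $S_t$, with independent indeterminates as its nonzero entries. Any at most $d+1$ of these vectors have a maximal minor that is a nonzero polynomial. Choose positive entries at which none of these finitely many polynomials vanishes, and normalize each vector to have sum one.

Let $\tilde q_t$ be a polynomial of degree less than $w$ that interpolates $\phi_t$ on $S_t$. For large $K$,

$$q_t(x)=\tilde q_t(x)-K\prod_{\nu\in S_t}(x-\nu)^2$$

agrees with $\phi_t$ on $S_t$ and is negative on the rest of $[D]$. ∎

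## Appendix E. Proof of Theorem 3

Use the parameters (6). For each $l\in[L]$, apply Lemma 2 with $(D,d,T,\delta)=(D_{l-1},d_l,T_l,1/\Lambda)$. This gives vectors $\phi^l_t$ and polynomials $q^l_t$ of degree $O(\Lambda^2)$.

*Step 1: the inputs.* A *query* is a tuple

$$(l,t,\beta,k,j),\qquad 1\le l\le k\le L,\quad t\in[T_l],\quad\beta\in[g],\quad j\in[s_k].$$

Its label will be stored in layer $l$ and read in layer $k$. By (8), there are at least $\Phi-O(Q\log\Lambda)$ queries.

The input of a query has two parts, padded with zeros. The first is $\xi^0\in\mathbb R^{D_0}$, equal to $\phi^1_t$ if $l=1$ and to zero otherwise. The second is a *control vector* of dimension $O(\Lambda^2)$, containing the following data.

- The numbers $l,k,j$ and their squares.
- Two registers $\mathbf z^0,\mathbf z^1$. The register $\mathbf z^{l\bmod2}$ holds a code word for layer $l$, padded with zeros. This word is $\mathbf z(\beta,j)$ if $k=l$ and $\mathbf z(\beta,0)$ if $k>l$. The other register is zero.
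- Two registers $\mathbf q^0,\mathbf q^1$ of polynomial coefficients. If $l\ge2$, the register $\mathbf q^{(l-1)\bmod2}$ holds $q^l_t$ and the other is zero. If $l=1$, both are zero.

These inputs do not depend on the labeling. Every hidden layer copies the control vector with identity neurons. Any quadratic polynomial in one of $l,k,j$ is affine in this vector. So is the value $\mathbf q^b(\nu)$ of a stored polynomial at a fixed integer $\nu$.

*Step 2: encoding a labeling.* Fix an arbitrary labeling of the queries. Let $A_l(t,\beta)$ be the set of $j$ for which $(l,t,\beta,l,j)$ is labeled positively.

For $2\le i\le L$, divide $[0,1]$ into the intervals

$$I_{i,a}=\big(a2^{-s_i},(a+1)2^{-s_i}\big),\qquad 0\le a<2^{s_i}.$$

Let $Z_i$ be the PWL interpolant of the values $Z_i(a2^{-s_i})=a\bmod2$. It maps each $I_{i,a}$ onto $(0,1)$. For $j\in[s_i]$, let $E_{i,j}$ vanish at all endpoints and be linear on each half of each interval. At the midpoint of $I_{i,a}$, let it be $1$ if the $j$-th binary digit of $a$ is one, and $-1$ otherwise. Extend all these functions by constants outside $[0,1]$.

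Fix $(l,t,\beta)$ with $l<L$. For $i>l$, let $a_i$ be the integer whose binary digits are the labels of $(l,t,\beta,i,j)$, $j\in[s_i]$. Choose $v_L\in I_{L,a_L}$. Working backwards, choose $v_i\in I_{i,a_i}$ with $Z_i(v_i)=v_{i+1}$. Set $v^l(t,\beta)=v_{l+1}$. For every $k>l$, the number

$$E_{k,j}\circ Z_{k-1}\circ\cdots\circ Z_{l+1}\big(v^l(t,\beta)\big) \tag{10}$$

is then nonzero, with the sign required by the label of $(l,t,\beta,k,j)$. Put $v^L=0$.

For each layer $i$, apply Lemma 1 to the vectors $\phi^i_t$ and the data $v^i,A_i$. Call the resulting objects $P^i_\nu$, $\tilde P^i_\nu$, $\sigma^i_\nu$ and $Y_i$. By (7), we can add zero forms so that there are exactly $D_i$ forms $P^i_\nu$.

*Step 3: addressing and retrieval.* We define the layers in increasing order. Suppose that $\xi^{i-1}\in\mathbb R^{D_{i-1}}$ is affine in the outputs of layer $i-1$. For $\nu\in[D_i]$, put

$$c_\nu=P^i_\nu(0,\mathbf z^{i\bmod2})+\mathbf q^{i\bmod2}(\nu)-K_i(l-i)(l-i-1),$$

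$$\zeta_\nu=P^i_\nu(\xi^{i-1},0)+c_\nu,\qquad \xi^i_\nu=\rho(\zeta_\nu)-\alpha c_\nu.$$

The $D_i$ *main neurons* of layer $i$ compute $\rho(\zeta_\nu)$. Since $c_\nu$ is affine in the control vector, $\xi^i$ is affine in the outputs of layer $i$.

The product $(l-i)(l-i-1)$ vanishes for $l\in\{i,i+1\}$ and is positive for all other integers $l$. There are finitely many queries, so we can choose $K_i$ to make every $\zeta_\nu$ negative whenever $l\notin\{i,i+1\}$.

We claim that on every query

$$\xi^i=0\quad(i<l-1),\qquad \xi^{l-1}=\phi^l_t. \tag{11}$$

For $l=1$ this is the definition of the input. For $l\ge2$ we start from $\xi^0=0$. Whenever $\xi^{i-1}=0$, we have $\zeta_\nu=c_\nu$ and hence $\xi^i_\nu=(\zeta_\nu)_+$. This is zero for $i<l-1$. For $i=l-1$, the register $\mathbf z^{i\bmod2}$ is zero, so $\zeta_\nu=q^l_t(\nu)$. This proves (11).

With auxiliary neurons, layer $i$ also computes

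$$y_i=\sum_\nu(\zeta_\nu)_++\sum_\nu\sigma^i_\nu\Big(\tilde P^i_\nu(\xi^{i-1},\mathbf z^{i\bmod2})-K_i'(l-i)^2\Big)_+-\big(1-(l-i-1)^2\big)_+.$$

By (1), the first sum needs only one neuron besides the main ones. Choose $K_i'$ so large that the second sum vanishes unless $l=i$. There are three cases.

- If $l=i$, then $\mathbf q^{i\bmod2}=0$, and (11) gives $y_i=Y_i(\phi^i_t,\mathbf z^{i\bmod2})$.
- If $l=i+1$, the first sum is the coordinate sum of $\phi^l_t$, which is one. The last term cancels it.
- Otherwise every term vanishes.

Thus $y_i=0$ for $i\ne l$. If $k=l$, then $y_l$ has the required sign. If $k>l$, then $y_l=v^l(t,\beta)$.

*Step 4: decoding.* Put $u_1=y_1$. For $i\ge2$, put

$$u_i=y_i+\begin{cases}Z_i(u_{i-1}),&i<k,\\ E_{i,j}(u_{i-1}),&i=k,\\ u_{i-1},&i>k.\end{cases} \tag{12}$$

This update can be done within layer $i$. It selects one of $s_i+2$ functions, each a linear combination of $O(2^{s_i})$ rectifiers of affine functions of $u_{i-1}$. Layer $i-1$ computes the indicator $\chi$ of each case from the control vector. For example,

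$$\mathbf 1[k>i]=(k-i)_+-(k-i-1)_+,$$

$$\mathbf 1[k=i,\ j=j']=\big(1-(k-i)^2-(j-j')^2\big)_+.$$

Subtracting a large multiple of $1-\chi$ from the arguments of the corresponding rectifiers switches off every function that is not selected.

The output of the network is $u_L$. All functions in (12) vanish at zero, so $u_i=0$ for $i<l$ and $u_l=y_l$. If $k=l$, then $u_L=y_l$. If $k>l$, then $u_L$ equals (10). Every query therefore receives its label.

*Step 5: the widths.* Apart from its main neurons, layer $i$ uses

- $O(\Lambda^2)$ neurons for the control vector and the indicators;
- $O(r_iT_i/d_i)=O(n_i/\Lambda^2)$ neurons for $y_i$;
- $O(s_i2^{s_i})=O(n_i/\Lambda^4)$ neurons for (12).

Their total is $O(n_i/\Lambda^2)$, which is at most $n_i-D_i$ for large $\Lambda$. Unused neurons receive outgoing weights zero. The prescribed architecture thus shatters all queries.

Finally, $\Phi\ge Q\log\min_ln_l$. Under the stated growth condition, the error terms here and in Theorem 2 are $o(\Phi)$, which gives (2). ∎

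## Appendix F. Proof of Theorem 4

We first construct a memory for each layer and then combine the memories. For layer 1, use the threshold construction in Appendix B.

Fix $l\ge2$. Keep $D_l$ from (6), and now put

$$g=\Lambda^5,\qquad s=\lfloor\log(n_l/\Lambda^{15})\rfloor,\qquad D=D_{l-1},$$

$$D'=\lfloor n_{l-1}/(2\Lambda)\rfloor,\qquad T=D\big(\lfloor D_l/g\rfloor-2^s\big).$$

The queries of this layer are the triples $(t,\beta,j)\in[T]\times[g]\times[s]$, numbered lexicographically by an integer $\iota$. Their number is at least $W_l(\log n_l-O(\log\Lambda))$.

Let $\eta=\Lambda^{-10}$. By Hoeffding's inequality and a union bound, there are vectors $\mathbf x_t\in\{\pm1\}^R$, with $R=O(\Lambda^{21})$, such that $|\langle\mathbf x_t,\mathbf x_{t'}\rangle|\le\eta R$ for $t\ne t'$. Fix them. Given a labeling, let $A(t,\beta)$ be the set of positively labeled $j$.

*Step 1: hashing.* Partition the line into intervals $I_1,\dots,I_D$ of equal standard Gaussian measure. For a standard Gaussian vector $\omega$, put $X_t=\langle\omega,\mathbf x_t\rangle/\sqrt R$, and define $H(t)$ by $X_t\in I_{H(t)}$.

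For $t\ne t'$, the variables $X_t,X_{t'}$ have correlation $\kappa$ with $|\kappa|\le\eta$. Their joint density, divided by the product of the marginal densities, is

$$\frac{1}{\sqrt{1-\kappa^2}}\exp\frac{2\kappa xx'-\kappa^2(x^2+x'^2)}{2(1-\kappa^2)}\le\frac{e^{\eta(x^2+x'^2)/2}}{\sqrt{1-\eta^2}}.$$

For a standard Gaussian $X$, the Cauchy–Schwarz inequality gives

$$\Pr[H(t)=H(t')]\le\frac{\sum_\nu\big(\mathbb E[e^{\eta X^2/2};X\in I_\nu]\big)^2}{\sqrt{1-\eta^2}}\le\frac{\mathbb E\,e^{\eta X^2}}{D\sqrt{1-\eta^2}}=\frac{1+O(\eta)}D.$$

Consider a type $(\beta,A)$ with $N$ addresses, of which $N_\nu$ have hash value $\nu$. Give it $\lceil N/D\rceil$ neurons, each serving at most one address of each hash value. They can serve all but at most $\sum_\nu|N_\nu-N/D|$ of its addresses. The collision bound gives

$$\mathbb E\sum_\nu(N_\nu-N/D)^2\le N+O(\eta N^2/D).$$

So the expected number of unserved addresses is at most $\sqrt{DN}+O(N\sqrt\eta)$.

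There are $g2^s\le n_l/\Lambda^{10}$ types, whose sizes sum to $gT\le W_l$. Summing over types and using Cauchy–Schwarz again, we can fix $\omega$ so that only

$$U=O(W_l/\Lambda^5)$$

pairs $(t,\beta)$ are unserved. We may also assume that no $X_t$ is an endpoint of an interval.

*Step 2: the main neurons.* Suppose that layer $l-1$ compares $X_t$ with the $D-1$ endpoints. Every function of $H(t)$ is affine in these comparison bits. A neuron of type $(\beta,A)$ receives the pre-activation

$$K(b_{H(t)}-t)+a_{\beta,A}(\mathbf z).$$

Here $a_{\beta,A}$ is defined by (3), $\mathbf z$ is the code word of the query, and $b_\nu$ is the address of hash value $\nu$ that the neuron serves. If there is no such address, put $b_\nu=0$.

For large $K$, the output is independent of $\mathbf z$ at every address the neuron does not serve. At a served address, it is one exactly in block $\beta$ and for $j\in A$. There are at most $gT/D+g2^s\le D_l$ such neurons. Their sum equals

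$$\mathbf 1[j\in A(t,\beta)]+\gamma(t)-\chi(\iota),$$

where $\gamma(t)\in\{0,\dots,n_l\}$, and $\chi$ is the indicator of at most $sU$ positive queries belonging to unserved pairs.

*Step 3: correction.* The $\Lambda+1$ binary digits of $\gamma$, together with $\chi$, are $\Lambda+2$ binary functions of $\iota$. Locate their jumps at half-integers. The total number of jumps, with multiplicity, is

$$J\le2(\Lambda+1)T+2sU=O(W_l/\Lambda^4).$$

Cut the range of $\iota$ at every $(\lfloor J/D'\rfloor+1)$-th jump. This makes at most $D'$ cuts and leaves at most $J/D'$ jumps inside each interval. Suppose that layer $l-1$ also compares $\iota$ with these cuts.

A neuron of layer $l$ can now compute $\mathbf 1[\iota>b]$ with a separate threshold $b$ on each interval. On each interval, each of our binary functions is a signed sum of at most $J/D'+1$ such steps. We use separate neurons for the two signs and set unused thresholds above the range of $\iota$. All errors are then cancelled by at most

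$$2(\Lambda+2)(J/D'+1)=O(n_l/\Lambda^2)$$

neurons. Hence the label equals a linear combination $Y_l$, without constant term, of at most $(1-\frac1{2\Lambda})n_l$ neurons. This memory needs at most $D-1+D'\le(1-\frac1{2\Lambda})n_{l-1}$ comparison bits from the previous layer.

*Step 4: combining the layers.* Queries of layer 1 carry their address vector from Appendix B in the first $D_0$ input coordinates. All other queries carry zero there. Every query also carries a binary control vector of length $O(\Lambda^{21})$, which each layer copies. It contains the binary expansions of $l,t,\iota$, the code word, and two registers. For $l\ge2$, the register of parity $l-1$ contains a flag equal to one and the bits of $\mathbf x_t$ and $\iota$. All other register entries are zero. These inputs do not depend on the labeling.

The first $\lfloor(1-\frac1{2\Lambda})n_i\rfloor$ neurons of layer $i$ are used both for its memory and for the comparisons needed by layer $i+1$. Using the flag, each comparison is the sign of a linear form in the register of parity $i$. This form is nonzero when $l=i+1$ and zero when $l=i$. Add a sufficiently large multiple of it to the memory pre-activation of the corresponding neuron. The neuron then outputs the comparison when $l=i+1$ and its memory bit when $l=i$.

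In layer $L$, subtract instead a large multiple of the Hamming distance between the expansions of $l$ and $L$. Then $Y_L=0$ unless $l=L$.

For $i<L$, one neuron of layer $i+1$ tests whether $l=i$ and $Y_i>1/2$, using the same kind of penalty. A second neuron carries the OR of the earlier answers. The output is $Y_L-1/2$ plus the answer neurons of layer $L$, and it has the required sign on every query. The control and answer neurons fit into the remaining width, since $n_i\ge\Lambda^{23}$ and $\Lambda$ is large.

Summing the numbers of queries over $l$ proves the lower bound. Theorem 2 then gives the asymptotic formula. ∎

## References

[1] F. Brunck, C. Hertrich, K. Rueß, J. Stade and A. Yehudayoff, "Two ReLU layers is all you need," arXiv:2610.28587, 2026.

[2] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio, "On the number of linear regions of deep neural networks," in *Advances in Neural Information Processing Systems*, 2014.

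[3] T. Serra, C. Tjandraatmadja and S. Ramalingam, "Bounding and counting linear regions of deep neural networks," in *Proc. ICML*, 2018.

[4] P. Hinz, "Using activation histograms to bound the number of affine regions in ReLU feed-forward neural networks," arXiv:2103.17174, 2021.

[5] Q. Hu and H. Zhang, "Nearly-tight bounds on linear regions of piecewise linear neural networks," arXiv preprint, 2018.

[6] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[7] E. B. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Computation*, vol. 1, 1989.

[8] W. Maass, "Neural nets with superlinear VC-dimension," *Neural Computation*, vol. 6, 1994.

[9] A. Sakurai, "Tighter bounds of the VC-dimension of three-layer networks," in *Proc. World Congress on Neural Networks*, 1993.

[10] P. Koiran and E. D. Sontag, "Neural networks with quadratic VC dimension," *J. Comput. Syst. Sci.*, vol. 54, 1997.

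[11] P. L. Bartlett, V. Maiorov and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, 1998.

[12] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

[13] E. I. Nechiporuk, "The synthesis of networks from threshold elements," *Problemy Kibernetiki*, vol. 11, 1964.

[14] O. B. Lupanov, "On the synthesis of circuits from threshold elements," *Problemy Kibernetiki*, vol. 26, 1973.

[15] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, 1988.
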